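# Distance Guarantees for Low-Dimensional Gaussian Projections by One Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gaussian random projections make high-dimensional embedding vectors small enough for a spatial index. Li, Ge, and Chen bound the probability that such a projection expands or contracts the distance between two fixed, distinct points, in any target dimension. We prove both of their bounds, with the same constants and parameter ranges, by one linear change of variables in the projection matrix. The proof uses a diagonal determinant and the Pythagorean theorem. It does not need the distribution of the projected vector, a moment generating function, or an optimized parameter.

## I. Introduction

Predictive queries on a knowledge graph can be answered by searching for nearby embedding vectors. To index these vectors, Li, Ge, and Chen [1] project them into a very small dimension α, such as 3. Their main theorem [1, Theorem 1] bounds the resulting distortion of a distance, and their top-k guarantees rest on it.

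The usual proof of such a bound has four stages [2]–[4]. It shows that the squared projected length is a scaled chi-square variable, computes its moment generating function, applies Markov's inequality, and chooses the best exponent. The shortest alternative we know is the likelihood ratio method, as developed by Chen [5], [6]. Once the first stage is done, it compares the density of the projected data with a second density.

We work on the matrix itself. The upper bound to be proved is

$$\big(\sqrt{1+\varepsilon}\big)^{\alpha}\cdot e^{-\varepsilon\alpha/2},$$

and each factor has a direct meaning. Take the matrices whose projections do not shorten a given vector, and stretch their α rows by √(1+ε) along that vector. The result is exactly the set of matrices whose projections lengthen it by a factor of at least √(1+ε). The stretch multiplies volume by the first factor and density by at most the second. The lower bound is the same statement with −ε in place of ε.

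The inequalities are known, and comparing densities is a classical idea. What we contribute is a proof that carries out this comparison with no preliminary reduction. The paper contains:

- A self-contained proof of both bounds of [1, Theorem 1] (Section III).
- Two consequences: the best constant prefactors, and the top-k guarantee for a fixed query (Section IV). The latter cites the Gaussian correlation inequality, which the main proof does not use.
- A comparison with the earlier proofs (Section V).

## II. Problem Formulation

Let d and α be positive integers. The embedding space is S₁ = ℝ^d and the index space is S₂ = ℝ^α. We write |·| for the Euclidean norm of a vector, and ‖M‖² for the sum of the squared entries of a matrix M.

**Definition 1. (Gaussian Transform)** Let A be an α×d matrix with independent N(0,1) entries. Equivalently, A has density

$$f(M)=c\,e^{-\|M\|^2/2}$$

on ℝ^{α×d}, where c is a normalizing constant. The Gaussian transform from S₁ to S₂ is **w** ↦ A**w**/√α.

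**Remarks.** All points are fixed before A is drawn. We compare distinct points only, as is implicit in [1]: for equal points, both distances are zero and both events below are certain. We never need the value of c.

## III. Distortion of Distances under the Transform

### A. The Guarantee

**Theorem 1** (Li, Ge, and Chen [1])**.** *Let* **u** ≠ **v** *be points at distance l₁ in S₁, and let l₂ be the distance between their images in S₂. For every ε > 0,*

$$\Pr\big[l_2\ge\sqrt{1+\varepsilon}\cdot l_1\big]\le\Delta_u(\varepsilon):=\left(\frac{\sqrt{1+\varepsilon}}{e^{\varepsilon/2}}\right)^{\alpha}.\tag{1}$$

*For every 0 < ε < 1,*

$$\Pr\big[l_2\le\sqrt{1-\varepsilon}\cdot l_1\big]\le\Delta_l(\varepsilon):=\left(\sqrt{1-\varepsilon}\cdot e^{\varepsilon/2}\right)^{\alpha}.\tag{2}$$

The examples in [1] take α = 3. Then l₂ ≥ 2l₁ has probability below 0.089, and l₂ ≤ l₁/4 has probability below 0.064.

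### B. Stretching the Matrix

*Proof of Theorem 1.* Put δ = ε for (1) and δ = −ε for (2), and let s = √(1+δ) > 0. Let **x** be the unit vector (**u** − **v**)/l₁, so that l₂/l₁ = |A**x**|/√α. Define

$$E=\{M:\ \delta\,|M\mathbf x|^2\ge\delta\,\alpha\},\qquad T(M)=M+(s-1)M\mathbf x\mathbf x^{\top}.$$

The linear map T multiplies the **x**-component of each row by s and fixes the part orthogonal to **x**. There are α rows, so det T = s^α. Since T(M)**x** = sM**x**, the set T(E) consists of the matrices with |M**x**| ≥ s√α if δ > 0, and of those with |M**x**| ≤ s√α if δ < 0. In both cases, the event to be bounded is A ∈ T(E).

The **x**-components of the rows are the entries of M**x**. Hence, for M ∈ E, the Pythagorean theorem gives

$$\|T(M)\|^2=\|M\|^2+\delta\,|M\mathbf x|^2\ \ge\ \|M\|^2+\delta\alpha.\tag{3}$$

Changing variables by T, we obtain

$$\Pr[A\in T(E)]=s^{\alpha}\int_E f(T(M))\,dM\ \le\ s^{\alpha}e^{-\delta\alpha/2}\int_E f(M)\,dM.\tag{4}$$

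The last integral is at most 1, which proves (1) and (2). ∎

## IV. Consequences for Accuracy

### A. Best Constant Prefactors

Keeping the last integral in (4) sharpens the theorem.

**Corollary 1.** *In the setting of Theorem 1, let p = Pr[l₂ ≥ l₁]. The bounds in (1) and (2) may be replaced by pΔᵤ(ε) and (1−p)Δₗ(ε), respectively. Neither prefactor can be replaced by a smaller one independent of ε. Moreover, for 0 < ε < 1,*

$$\Pr\big[\,|l_2^2-l_1^2|\ge\varepsilon\, l_1^2\,\big]\le\Delta_u(\varepsilon).\tag{5}$$

*Proof.* The set {M : |M**x**|² = α} is the zero set of a nonzero polynomial, so Pr[l₂ = l₁] = 0. The last integral in (4) is therefore p when δ > 0 and 1−p when δ < 0.

As ε decreases to 0, the probabilities in (1) and (2) tend to p and 1−p, while Δᵤ and Δₗ tend to 1. This proves optimality.

Finally, ln((1+ε)/(1−ε)) ≥ 2ε gives Δₗ(ε) ≤ Δᵤ(ε). Adding the two sharpened bounds yields (5). ∎

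For a numerical illustration, a chi-square table gives p ≈ 0.392 when α = 3. The two bounds quoted after Theorem 1 then fall to 0.035 and 0.039.

### B. Top-k Queries

Fix a query point **q** ∈ S₁ and ε > 0. Let **t**₁, …, **t**ₖ be its k nearest entities, at distances 0 < r₁ ≤ … ≤ rₖ. Let B be the closed ball in S₂ of radius (1+ε)rₖ around the image of **q**. The search region of FindTop-kEntities [1] always contains B, because the farthest of any k entities is at distance at least rₖ from **q**. The guarantee of [1, Theorem 2] thus takes the following form.

**Corollary 2.** *In this setting, let*

$$m_i=\frac{(1+\varepsilon)\,r_k}{r_i},\qquad b_i=m_i^{\alpha}\,e^{-\alpha(m_i^2-1)/2}.$$

*The expected number of the* **t**ᵢ *mapped outside B is at most Σᵢ bᵢ. With probability at least ∏ᵢ (1−bᵢ), all of them are mapped into B.*

*Proof.* The point **t**ᵢ is mapped into B exactly when A lies in

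$$K_i=\{M:\ |M(\mathbf t_i-\mathbf q)|\le\sqrt{\alpha}\,m_i r_i\}.$$

Applying (1) with mᵢ² − 1 in place of ε gives Pr[A ∉ Kᵢ] ≤ bᵢ < 1. Summing proves the first claim.

The events share the matrix A and need not be independent. Royen's Gaussian correlation inequality [7] states that γ(K∩L) ≥ γ(K)γ(L) for the standard Gaussian measure γ on ℝⁿ and all closed convex sets K, L symmetric about the origin. The Kᵢ and their intersections are such sets, so induction on k proves the second claim. ∎

## V. Related Work

**Random projections.** Distance-preserving random projections originate with Johnson and Lindenstrauss [8]. Indyk and Motwani [9] used Gaussian matrices, and Dasgupta and Gupta [2] gave the well-known elementary proof by exponential moments. The proofs in [1] are deferred to a technical report that we have not seen, so we compare with the published arguments.

**Exponential moments.** The Gaussian form of the standard argument appears in [3] and [4], and remains in use in recent expositions [10, Lemma 9.4.4]. One first shows that A**x** is a standard Gaussian vector. One then evaluates

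$$\mathbb E\,e^{\lambda|A\mathbf x|^2}=(1-2\lambda)^{-\alpha/2}\qquad(\lambda<1/2).$$

Markov's inequality gives a family of bounds. One selects λ = δ/(2(1+δ)), checks that it is admissible, and simplifies. Section III has none of these steps. It evaluates no integral, and its only parameter s is the distortion named in the theorem.

**Change of measure.** The closest earlier work is Chen's likelihood ratio method [5], [6], which develops the tilting idea of Cramér [11]. If f ≤ Λg on an event, for a second density g, then the event has probability at most Λ times its probability under g. Chen treats exponential families, including the gamma family, without moment generating functions [5, Theorem 4 and Section 6.4]. His general inequality also retains the probability factor used in Corollary 1. To deduce Theorem 1 from his result for exponential families, one identifies the law of A**x**, places it in a parametric family, computes the likelihood ratio, and selects a member of the family.

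Inequality (4) is an instance of the same principle, with g the density of T(A), and we do not claim the principle as new. Our saving over this route is smaller than over the moment proof: one substitution replaces both the identification of the law and the construction of the comparison family. We are not aware of an earlier proof of Theorem 1 in this form.

The law of A**x** is not used implicitly either. For δ > 0, the step from (3) to (4) needs only that f(M) = h(‖M‖²) with e^{t/2}h(t) nonincreasing. The same proof therefore gives (1) for a Gaussian matrix conditioned on ‖A‖ ≤ R, for any R > 0, although A**x** is then not Gaussian.

**Dilations and sharper tails.** Comparing a Gaussian with a dilated copy of itself is a familiar device, used for example in Banaszczyk's tail bound for lattices [12]. Finer estimates for gamma tails, obtained by longer arguments, can be found in Harremoës [13].

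## VI. Conclusions and Future Work

Both distance bounds of [1] follow from stretching the projection matrix along the difference of the two points. Each bound is the determinant of the stretch times a bound on the change in density. The argument needs a density, so it does not cover matrices with ±1 entries. It would be interesting to find an equally direct proof for such discrete projections.

## References

[1] Y. Li, T. Ge, and C. Chen, "Online indices for predictive top-k entity and aggregate queries on knowledge graphs," in *ICDE*, 2020.

[2] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, 2003.

[3] A. Barvinok, *Math 710: Measure Concentration*, lecture notes, University of Michigan, 2005.

[4] J. Rojo and T. Nguyen, "Improving the Johnson-Lindenstrauss lemma," arXiv:1005.1440, 2010.

[5] X. Chen, "A likelihood ratio approach for probabilistic inequalities," arXiv:1308.4123, 2013.

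[6] X. Chen, "Concentration inequalities from likelihood ratio method," arXiv:1409.6276, 2014.

[7] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East Journal of Theoretical Statistics*, vol. 48, 2014.

[8] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, 1984.

[9] P. Indyk and R. Motwani, "Approximate nearest neighbors: Towards removing the curse of dimensionality," in *STOC*, 1998.

[10] E. H. Cui, "The statistical compass," arXiv:2606.11282, 2026.

[11] H. Cramér, "Sur un nouveau théorème-limite de la théorie des probabilités," *Actualités Scientifiques et Industrielles*, no. 736, 1938.

[12] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Mathematische Annalen*, vol. 296, 1993.

[13] P. Harremoës, "Bounds on tail probabilities in exponential families," arXiv:1601.05179, 2016.
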